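# Entropic Multi-Objective Descent: A Short Proof by Per-Task Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chayti, Mirrokni and Jaggi prove that a linear minimization oracle with entropic task weights reaches Pareto stationarity at rate $O(T^{-1/2})$ in any norm, and that the unregularized method needs no gradient bound. We give a shorter, self-contained proof with the same hypotheses and constants. A task's score controls both the change in its loss and the change in its log-weight, so it cancels from their difference. Averaging the resulting inequality over tasks gives the rate, and keeping one task gives the gradient bound. The same log-weight estimate shortens the proofs of their other two convergence theorems. It lowers the stochastic constants and improves the horizon for iteration-wise tracking from $\tilde O(K\epsilon^{-13})$ to $O(\epsilon^{-8}\log^3K)$.

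## 1 Introduction

Given losses $f_1,\dots,f_K:\mathbb R^d\to\mathbb R$, multiple gradient descent (MGDA) seeks a point at which some convex combination of their gradients is small (Fliege & Svaiter, 2000; Désidéri, 2012). Single-loop versions update the parameters and the combination together. Their analysis must therefore account for a weighted objective that changes at every step.

Chayti, Mirrokni and Jaggi (2026), henceforth CMJ, study a single-loop method that moves the parameters with a linear minimization oracle (LMO) and the weights with an entropic step. Their main result is a deterministic rate with a derived gradient bound (their Theorem 4.4 and Lemma 4.3). The proof first builds a regularized mirror-descent inequality for arbitrary comparators. It then applies that inequality at the uniform weighting for the rate, and inside an induction along the trajectory for the gradient bound. We work directly with the individual weights.

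- **A short proof of the deterministic theorem.** Theorem 4.3 is CMJ's result at full strength, including arbitrary regularization and clipping. Its complete proof is in Appendices A and B. It uses no relative strong convexity, three-point identity, Pinsker inequality or Young inequality. One linear inequality replaces the induction, and retuning that inequality saves a factor $\log K$ (Corollary 4.4).
- **The stochastic rate without a good event.** A pathwise bound on the weight increment replaces CMJ's truncation, Chebyshev and union-bound argument (Theorem 4.6).
- **Tracking without a moving comparator.** We compare all earlier iterates with the current target. This removes CMJ's sensitivity and KL-perturbation lemmas and allows a much larger parameter step (Theorem 5.1).

## 2 Related work

**Exponential weights.** Our tools are classical. Lemma 4.1 is Hoeffding's lemma (Hoeffding, 1963), in the form used to analyze Hedge (Freund & Schapire, 1997; Cesa-Bianchi & Lugosi, 2006). Lemma 4.2 adapts the Pythagorean argument for entropic projections (Csiszár, 1975; Herbster & Warmuth, 2001) to the uniform vector. Even-Dar et al. (2008) study regret against that vector. We prove both lemmas below.

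**Momentum and drifting objectives.** Our momentum recursion follows Cutkosky & Mehta (2020) and Pethick et al. (2025). Holding a comparator fixed and paying for the variation of the losses is a standard device in non-stationary optimization (Besbes et al., 2015).

**The closest analyses.** The algorithms and the three theorems being reproved are CMJ's. So are the uniform comparison and the outer structure of the stochastic and tracking arguments. Without regularization or clipping, our inequality (7) agrees with their estimate at a vertex comparator. Our point is that it has a direct derivation and makes the general mirror-descent estimate unnecessary.

Zhang et al. (2025) earlier bounded MGDA gradients through function values, in Euclidean geometry. MOON (Zhou et al., 2026) obtains the same rate exponents in the spectral norm, assuming bounded losses and gradients and using a weight step of order $1/T$. We know of no proof of CMJ's theorem other than their own.

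## 3 Setup

**Norms and the oracle.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. The oracle returns any vector satisfying
$$\|\operatorname{lmo}(G)\|\le1,\qquad \langle G,\operatorname{lmo}(G)\rangle=-\|G\|_*.$$
CMJ allow an oracle radius $R$. Dividing their oracle by $R$ and multiplying both step sizes by $R$ leaves the iterates unchanged. Thus our $\gamma,\eta$ are their $\gamma R,\eta R$.

**MOO in a norm pair.** Let $K\ge2$, let $\Delta_K$ be the probability simplex, and put
$$u=(1/K,\dots,1/K),\qquad \Delta_K^\kappa=\{w\in\Delta_K:\min_iw_i\ge\kappa\},\qquad r(w)=\mathrm{KL}(w\|u).$$
The function $r$ is convex, with $r(u)=0$ and $0\le r\le\log K$. At an iterate $(x_t,w_t)$, write
$$G_t=\sum_iw_{t,i}\nabla f_i(x_t),\qquad \psi_t(w)=\Big\|\sum_iw_i\nabla f_i(x_t)\Big\|_*.$$
The point $x_t$ is *$\epsilon$-Pareto stationary* if $\min_{\Delta_K}\psi_t\le\epsilon$, which holds whenever $\|G_t\|_*\le\epsilon$. The *inner gap* of $w$ is $\mathrm{gap}_t(w)=\psi_t(w)-\min_{\Delta_K}\psi_t$.

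**Assumption 1 (Smoothness).** Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ with $L>0$.

**Assumption 2 (Lower bound).** Each $f_i^\star=\inf f_i$ is finite, and $\Delta:=\max_i(f_i(x_0)-f_i^\star)>0$.

**Assumption 3 (Stochastic setting only).** We observe $\nabla f_i(x_t)+n_{t,i}$. Given the history $\mathcal F_t$ before step $t$, the noise satisfies $\mathbb E[n_{t,i}\mid\mathcal F_t]=0$ and $\mathbb E[\|n_{t,i}\|_2^2\mid\mathcal F_t]\le\sigma^2$. Also $\|\nabla f_i(x_t)\|_*\le M$ almost surely for all $i,t$. We set $\zeta=\max_{y\ne0}\|y\|_*/\|y\|_2$ and $\bar\sigma=\zeta\sigma$.

## 4 Entropic LMO-MGDA

**Algorithm 1 (CMJ).** Fix $\gamma,\eta>0$, regularization $\tau\ge0$ and a floor $\kappa\in[0,1/K]$. Put $\rho=\eta\tau$, start from $w_0=u$, and iterate
$$D_t=\operatorname{lmo}(G_t),\qquad g_{t,i}=\langle\nabla f_i(x_t),D_t\rangle,\qquad x_{t+1}=x_t+\gamma D_t,$$
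$$w_{t+1}=\operatorname*{arg\,min}_{w\in\Delta_K^\kappa}\big\{-\eta\langle g_t,w\rangle+\mathrm{KL}(w\|w_t)+\rho\,r(w)\big\}.$$

We call $g_{t,i}$ the *score* of task $i$. Define the plain exponential update by
$$v_{t,i}=\frac{w_{t,i}e^{\eta g_{t,i}}}{\sum_jw_{t,j}e^{\eta g_{t,j}}}.$$
Up to a constant, the objective defining $w_{t+1}$ equals
$$\mathrm{KL}(w\|v_t)+\rho\,r(w).\tag{1}$$
In particular, $w_{t+1}=v_t$ when $\tau=\kappa=0$.

### 4.1 Deterministic analysis

We need two facts about the weights. The first says that a log-weight grows by at least its centered score, up to second order. The second says that regularization and clipping cannot decrease the product of the weights. Proofs are in Appendix B.

**Lemma 4.1 (Log-weight inequality).** For any score vector $g_t$ and every $i$,
$$\frac1\eta\log\frac{v_{t,i}}{w_{t,i}}\ \ge\ g_{t,i}-\langle w_t,g_t\rangle-\frac\eta2\|g_t\|_\infty^2.$$

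**Lemma 4.2 (Product of the weights).** We have $\prod_iw_{t+1,i}\ge\prod_iv_{t,i}$. In particular, all weights remain positive.

**Theorem 4.3 (Deterministic rate; CMJ Theorem 4.4 and Lemma 4.3).** Run Algorithm 1 under Assumptions 1–2.

(i) Let $\tau,\kappa,\gamma,\eta$ be arbitrary. If $\|\nabla f_i(x_t)\|_*\le M$ for all $i$ and $t<T$, then
$$\frac1T\sum_{t<T}\|G_t\|_*\le\frac{\Delta}{\gamma T}+\frac{L\gamma}2+\frac{\eta M^2}2.\tag{2}$$
For the step sizes
$$\gamma=\sqrt{\frac{2\Delta}{LT}},\qquad\eta=\frac{\sqrt{2\log K}}{M\sqrt T},\tag{3}$$
the right side equals $\big(\sqrt{2\Delta L}+M\sqrt{(\log K)/2}\big)/\sqrt T$.

(ii) Let $\tau=\kappa=0$, and use (3) with any
$$M\ge M_0:=2\sqrt{L\Delta\log K}+2\sqrt{L\Delta(\log K+1)}.$$
Then $\|\nabla f_i(x_t)\|_*\le M$ holds for all $i$ and $t\le T$.

Consequently, under (3), the iterate with smallest $\|G_t\|_*$ is $\epsilon$-Pareto stationary once $T\ge(4\Delta L+M^2\log K)/\epsilon^2$. In case (ii) with $M=M_0$, this is $O(L\Delta\log^2K/\epsilon^2)$ iterations.

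The proof of (ii) gives an explicit gradient bound whenever $TL\gamma\eta<1$. A different tuning makes that bound independent of $K$.

**Corollary 4.4 (One logarithm fewer).** Under Assumptions 1–2, take $\tau=\kappa=0$,
$$\gamma=\sqrt{\frac{2\Delta}{LT(1+2\log K)}},\qquad \eta=\frac1{2LT\gamma}.$$
Then $\|\nabla f_i(x_t)\|_*^2\le12L\Delta$ for all $i$ and $t\le T$, and
$$\frac1T\sum_{t<T}\|G_t\|_*\le\sqrt{\frac{8L\Delta(1+2\log K)}T}.$$

The saving does not come from freezing the weights: $\eta$ still has the order prescribed by (3), now with $M=\sqrt{12L\Delta}$.

### 4.2 Stochastic analysis with momentum

**Algorithm 2 (CMJ).** Start from $w_0=u$ and $\mathcal M_{-1}=0$. Put $\alpha_0=1$ and $\alpha_t=\alpha\in(0,1]$ for $t\ge1$. Iterate
$$D_t=\operatorname{lmo}(\mathcal M_{t-1}),\quad g_{t,i}=\langle\nabla f_i(x_t)+n_{t,i},D_t\rangle,\quad x_{t+1}=x_t+\gamma D_t,\quad w_{t+1}=v_t,$$
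$$\mathcal M_t=(1-\alpha_t)\mathcal M_{t-1}+\alpha_t(G_t+n_t),\qquad n_t:=\sum_iw_{t,i}n_{t,i}.$$

To keep $K$ out of the leading term, the weight increment must involve a maximum over tasks only at second order. This follows directly from Lemma 4.1. Proofs are in Appendix C.

**Lemma 4.5 (Weight increment).** For every $\eta>0$ and every score vector,
$$\|v_t-w_t\|_1\le2\eta\sum_iw_{t,i}|g_{t,i}|+\eta^2\|g_t\|_\infty^2.$$

**Theorem 4.6 (Stochastic rate).** Under Assumptions 1–3, run Algorithm 2 with $T\ge(2/M)^{4/3}$, $\alpha=T^{-1/2}$, $\gamma=T^{-3/4}$ and $\eta=T^{-3/4}/M^2$. Then
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le\frac{\Delta+2L+6+2\bar\sigma(1+2/M)}{T^{1/4}}+\frac{2\bar\sigma}{T^{1/2}}+\frac{1+L/2+K\bar\sigma^2/M^2}{T^{3/4}}+\frac{2M+4K\bar\sigma^2/M^3}{T}.$$

Each numerator is at most its counterpart in CMJ's Theorem 4.9, so their iteration counts and random-output guarantee follow. Their conflict-avoidant distance bound follows too, since $G_t$ lies within $2\|G_t\|_*$ of every minimum-norm convex combination of the gradients.

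## 5 Iteration-wise inner gap

For $\tau>0$, let $p_t$ be the minimizer of $h_t:=\psi_t+\tau r$ on $\Delta_K^\kappa$. To bound $w_t-p_t$, we use $p_t$ as the comparator at every step $s<t$. We then need only the drift of the objective, and never that of its minimizer. The proof is in Appendix D.

**Theorem 5.1 (Iteration-wise gap, with progress).** Under Assumptions 1–2, suppose $\|\nabla f_i(x_t)\|_*\le M$ along Algorithm 1. Let $0<\beta\le\epsilon\le2M$, and take
$$\tau=\frac\beta{2\log K},\qquad 0\le\kappa\le\frac\beta{4MK},\qquad\eta=\frac{\epsilon^2\beta}{768M^4\log K},\qquad 0<\gamma\le\bar\gamma:=\frac{\epsilon^4\beta^3}{9\cdot2^{15}LM^6\log^3K}.$$
Set
$$T_0=\Big\lceil\frac{6144M^4\log^2K}{\epsilon^2\beta^2}\log\frac{24M^2\log K}{\epsilon^2}\Big\rceil,\qquad T_1=\Big\lceil\frac{4\Delta}{\gamma\epsilon}\Big\rceil.$$

(i) For $t\ge T_0$, we have $\|w_t-p_t\|_1\le\epsilon/(2M)$, $\mathrm{gap}_t(p_t)\le\beta$ and $\mathrm{gap}_t(w_t)\le\epsilon/2+\beta$.

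(ii) For $T\ge T_1$, the right side of (2) is at most $\epsilon/2$.

(iii) For $T\ge\max\{2T_0,T_1\}$, any $\hat t$ minimizing $\|G_t\|_*$ over $T_0\le t<T$ satisfies both $\|G_{\hat t}\|_*\le\epsilon$ and (i).

CMJ's Theorem 5.1 is the case $\kappa=\beta/(4MK)$ with
$$\frac\gamma{\bar\gamma}=\frac{\epsilon^2\beta^3}{3\cdot2^{13}\,(2+\log(1/\kappa))\,M^5K\log^2K}<1.$$
Choosing instead $\gamma=\bar\gamma$ and $\beta=\epsilon/2$ gives $T_1=O(\Delta LM^6\log^3K/\epsilon^8)$, compared with their $\tilde O(\Delta LM^{11}K/\epsilon^{13})$. The weight floor is also no longer required.

## 6 Conclusion

The deterministic theorem follows from one inequality per task, which couples the task's loss to its log-weight. Regularization and clipping enter only through the product of the weights. The same log-weight estimate gives the stochastic and tracking theorems. As in CMJ, those two theorems assume a gradient bound, and we do not claim that the exponent $8$ is optimal.

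## A Preliminaries for the proofs

Integrating $\langle\nabla f_i(x+sy)-\nabla f_i(x),y\rangle\le Ls\|y\|^2$ over $s\in[0,1]$ gives
$$f_i(x+y)\le f_i(x)+\langle\nabla f_i(x),y\rangle+\tfrac L2\|y\|^2.\tag{4}$$
Take $y=L^{-1}\|\nabla f_i(x)\|_*\operatorname{lmo}(\nabla f_i(x))$ and use $f_i(x+y)\ge f_i^\star$ to get
$$\|\nabla f_i(x)\|_*^2\le2L\,(f_i(x)-f_i^\star).\tag{5}$$

## B Proofs for the deterministic setting

**Proof of Lemma 4.1.** Let $\phi(s)=\log\sum_jw_{t,j}e^{sg_{t,j}}$, so that $\log(v_{t,i}/w_{t,i})=\eta g_{t,i}-\phi(\eta)$. We have $\phi(0)=0$ and $\phi'(0)=\langle w_t,g_t\rangle$. Also $\phi''(s)$ is the variance of the scores under a probability vector, so it is at most $\|g_t\|_\infty^2$. Taylor's theorem gives $\phi(\eta)\le\eta\langle w_t,g_t\rangle+\eta^2\|g_t\|_\infty^2/2$. ∎

**Proof of Lemma 4.2.** For $s\in[0,1]$, the point $z=(1-s)w_{t+1}+su$ is feasible, and $r(z)\le r(w_{t+1})$ by convexity. Since $w_{t+1}$ minimizes (1), the convex function $s\mapsto\mathrm{KL}(z\|v_t)$ is smallest at $s=0$, and so is nondecreasing. For $0<s<1$, its derivative multiplied by $1-s$ is
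$$0\le\sum_i\Big(\frac1K-z_i\Big)\log\frac{z_i}{v_{t,i}}=\frac1K\log\frac{\prod_iz_i}{\prod_iv_{t,i}}-\mathrm{KL}(z\|v_t).$$
Hence $\prod_iz_i\ge\prod_iv_{t,i}$. Let $s\downarrow0$. ∎

**Proof of Theorem 4.3.** Let $m=\max_{i,\,t<T}\|\nabla f_i(x_t)\|_*$, a maximum of finitely many numbers. Then $\|g_t\|_\infty\le m$ and $\langle w_t,g_t\rangle=\langle G_t,D_t\rangle=-\|G_t\|_*$. For $t<T$, inequality (4) and Lemma 4.1 therefore read
$$\frac{f_i(x_{t+1})-f_i(x_t)}\gamma\le g_{t,i}+\frac{L\gamma}2,\qquad \frac1\eta\log\frac{v_{t,i}}{w_{t,i}}\ge g_{t,i}+\|G_t\|_*-\frac{\eta m^2}2.\tag{6}$$
Subtracting cancels the score:
$$\boxed{\ \frac{f_i(x_{t+1})-f_i(x_t)}\gamma-\frac1\eta\log\frac{v_{t,i}}{w_{t,i}}\ \le\ -\|G_t\|_*+\frac{L\gamma+\eta m^2}2.\ }\tag{7}$$

*(i) Average over tasks.* In the average of (7) over $i$, Lemma 4.2 lets us replace $v_t$ by $w_{t+1}$. Summed over $t<T$, the left side then telescopes to
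$$\frac1K\sum_i\frac{f_i(x_T)-f_i(x_0)}\gamma-\frac1{\eta K}\log\prod_i(Kw_{T,i})\ \ge\ -\frac\Delta\gamma,\tag{8}$$
because $\prod_i(Kw_{T,i})\le1$ by AM–GM. Since $m\le M$, this proves (2). Substituting (3) gives the stated rate, and $(a+b)^2\le2a^2+2b^2$ gives the iteration count.

*(ii) Keep one task.* Now $v_t=w_{t+1}$, so (7) telescopes for each $i$. Sum its first $t\le T$ steps, drop the terms $-\|G_s\|_*$, and use $w_{t,i}/w_{0,i}\le K$. With (5), this yields
$$\|\nabla f_i(x_t)\|_*^2\le B+\theta m^2,\qquad B:=2L\Delta+TL^2\gamma^2+\frac{2L\gamma\log K}\eta,\quad\theta:=TL\gamma\eta.$$
In particular $m^2\le B+\theta m^2$. If $\theta<1$, then $m^2\le B/(1-\theta)$, and substituting back gives
$$\|\nabla f_i(x_t)\|_*^2\le\frac B{1-\theta}\qquad\text{for all } i \text{ and } t\le T.\tag{9}$$
Put $a=\sqrt{L\Delta\log K}$. The step sizes (3) give $B=4L\Delta+2aM$ and $\theta=2a/M<1$. The right side of (9) is at most $M^2$ exactly when $M^2\ge4aM+4L\Delta$, that is, when $M\ge M_0$. ∎

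**Proof of Corollary 4.4.** Here $\theta=1/2$ and $B=2L\Delta+TL^2\gamma^2(1+4\log K)\le6L\Delta$, so (9) gives the gradient bound. With $M^2=2B$, the right side of (2) is $2\Delta/(\gamma T)+L\gamma(1+2\log K)$. Substitute $\gamma$. ∎

## C Proofs for the stochastic setting

**Proof of Lemma 4.5.** Drop the index $t$ and put $\bar g=\langle w,g\rangle$. Lemma 4.1 and $1-y\le-\log y$ give
$$w_i-v_i\le w_i\big[\eta(\bar g-g_i)+\tfrac12\eta^2\|g\|_\infty^2\big].$$
The $\ell_1$ norm of a vector with zero sum is twice the sum of its positive parts. Applying this to $(w_i-v_i)_i$ and to $(w_i(\bar g-g_i))_i$ gives
$$\|v-w\|_1\le\eta\sum_iw_i|g_i-\bar g|+\eta^2\|g\|_\infty^2\le2\eta\sum_iw_i|g_i|+\eta^2\|g\|_\infty^2.\qquad∎$$

**Proof of Theorem 4.6.** Since $|g_{t,i}|\le M+\zeta\|n_{t,i}\|_2$, we have
$$\mathbb E[|g_{t,i}|\mid\mathcal F_t]\le M+\bar\sigma,\qquad \mathbb E\|g_t\|_\infty^2\le Q:=2M^2+2K\bar\sigma^2.$$

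*Step 1: cancellation.* By (4) and Lemma 4.1, the left side of (7) is at most
$$\langle\nabla f_i(x_t),D_t\rangle-g_{t,i}+\langle w_t,g_t\rangle+\tfrac12\big(L\gamma+\eta\|g_t\|_\infty^2\big).$$
The vectors $x_t,w_t,D_t$ are $\mathcal F_t$-measurable, so the first three terms together have conditional mean $\langle G_t,D_t\rangle$. Put $e_t=\mathcal M_{t-1}-G_t$. Then
$$\langle G_t,D_t\rangle\le-\|\mathcal M_{t-1}\|_*+\|e_t\|_*\le-\|G_t\|_*+2\|e_t\|_*.$$
The bound (8) holds on every sample path. Averaging over $i$, summing over $t$ and taking expectations gives
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le\frac\Delta{\gamma T}+\frac{L\gamma+\eta Q}2+\frac2T\sum_{t<T}\mathbb E\|e_t\|_*.\tag{10}$$

*Step 2: momentum error.* We have $\|e_0\|_*\le M$ and $e_{t+1}=(1-\alpha_t)e_t+\alpha_tn_t+G_t-G_{t+1}$. Since $\alpha_0=1$,
$$e_t=\sum_{s<t}(1-\alpha)^{t-1-s}\big(\alpha_sn_s+G_s-G_{s+1}\big)\qquad(t\ge1).$$
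The $n_s$ are martingale differences, and $\mathbb E\|n_s\|_2^2\le\sigma^2$ by convexity. The noise part of this sum therefore has Euclidean second moment at most $\sigma^2[\alpha+(1-\alpha)^{2(t-1)}]$. For the other part, smoothness and Lemma 4.5 give
$$\mathbb E\|G_s-G_{s+1}\|_*\le L\gamma+M\,\mathbb E\|w_{s+1}-w_s\|_1\le b:=L\gamma+2\eta M(M+\bar\sigma)+\eta^2MQ.$$
Thus $\mathbb E\|e_t\|_*\le\bar\sigma[\sqrt\alpha+(1-\alpha)^{t-1}]+b/\alpha$ for $t\ge1$. The last term of (10) is then at most
$$\frac{2M}T+2\bar\sigma\sqrt\alpha+\frac{2\bar\sigma}{\alpha T}+\frac{2b}\alpha.$$

*Step 3: step sizes.* The stated choices give
$$\frac{\eta Q}2=\frac{1+K\bar\sigma^2/M^2}{T^{3/4}},\qquad\frac{2b}\alpha=\frac{2L+4+4\bar\sigma/M}{T^{1/4}}+\frac4{MT}+\frac{4K\bar\sigma^2}{M^3T}.$$
The condition on $T$ gives $4/(MT)\le2T^{-1/4}$. Collecting terms in (10) proves the theorem. ∎

## D Iteration-wise inner gap: proof of Theorem 5.1

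*Step 1: one step against a fixed target.* Fix $t$, put $p=p_t$, and let $s<t$. By Lemma 4.2, $w_{s+1}$ is positive. First-order optimality for (1) therefore gives, with logarithms taken coordinatewise,
$$\big\langle p-w_{s+1},\ \log(w_{s+1}/v_s)+\rho\log(Kw_{s+1})\big\rangle\ge0.$$
Expand, discard $\mathrm{KL}(w_{s+1}\|v_s)\ge0$, and then apply Lemma 4.1:
$$\begin{aligned}(1+\rho)\mathrm{KL}(p\|w_{s+1})+\rho\,r(w_{s+1})&\le\mathrm{KL}(p\|v_s)+\rho\,r(p)\\&\le\mathrm{KL}(p\|w_s)+\eta[\psi_s(p)-\psi_s(w_s)]+\tfrac12\eta^2M^2+\rho\,r(p).\end{aligned}$$
The last line uses $\langle w_s,g_s\rangle=-\psi_s(w_s)$ and $-\langle p,g_s\rangle\le\psi_s(p)$. Put $\Phi_s=\mathrm{KL}(p\|w_s)+\rho\,r(w_s)$. Adding $\rho^2r(w_{s+1})\le\rho^2\log K$ gives
$$(1+\rho)\Phi_{s+1}\le\Phi_s+\eta[h_s(p)-h_s(w_s)]+\tfrac12\eta^2M^2+\rho^2\log K.$$

*Step 2: unrolling.* Smoothness gives $|h_s-h_t|\le L\gamma(t-s)$ on $\Delta_K$. Since $p$ minimizes $h_t$ on $\Delta_K^\kappa$, the bracket above is at most $2L\gamma(t-s)$. We have $\Phi_0\le\log K$, and
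$$\sum_{k\ge1}(1+\rho)^{-k}=\frac1\rho,\qquad\sum_{k\ge1}k(1+\rho)^{-k}=\frac{1+\rho}{\rho^2}.$$
Therefore
$$\mathrm{KL}(p_t\|w_t)\le\Phi_t\le\frac{\log K}{(1+\rho)^t}+\frac{2(1+\rho)L\gamma}{\eta\tau^2}+\Big(\frac{\eta M^2}{2\tau}+\rho\log K\Big).\tag{11}$$

*Step 3: tracking.* Put $\delta=\epsilon^2/M^2$, and note that $\rho=\epsilon^2\beta^2/(1536M^4\log^2K)<1$. For $t\ge T_0$, each of the three terms in (11) is at most $\delta/24$:

- For the first, use $1+\rho\ge e^{\rho/4}$ and $T_0\ge(4/\rho)\log\big(24(\log K)/\delta\big)$.
- The second is at most $4L\bar\gamma/(\eta\tau^2)=\delta/24$.
- The third is at most $\delta/768+\delta/(384\log2)$, because $\beta\le2M$.

Pinsker's inequality, $\|p-w\|_1^2\le2\,\mathrm{KL}(p\|w)$, now gives $\|w_t-p_t\|_1\le\epsilon/(2M)$.

Let $w^\star$ minimize $\psi_t$ on $\Delta_K$. Compare $p_t$ with the feasible point $(1-K\kappa)w^\star+K\kappa u$. Convexity of $\psi_t$ gives
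$$\psi_t(p_t)\le h_t(p_t)\le\psi_t(w^\star)+K\kappa M+\tau\log K\le\psi_t(w^\star)+\beta.$$
Since $\psi_t$ is $M$-Lipschitz in $\ell_1$, part (i) follows.

*Step 4: progress.* From $\beta\le\epsilon\le2M$ and $K\ge2$ we get $\eta M^2/2\le\epsilon/8$ and $L\gamma/2\le\epsilon/8$. Also $\Delta/(\gamma T)\le\epsilon/4$ for $T\ge T_1$. This proves (ii). For (iii), there are at least $T/2$ indices in $[T_0,T)$, and by (ii) their values $\|G_t\|_*$ sum to at most $T\epsilon/2$. The smallest is therefore at most $\epsilon$. ∎
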